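\documentclass[10pt]{article}

\usepackage[letterpaper,margin=0.88in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[nameinlink,noabbrev,capitalize]{cleveref}

\hypersetup{colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black,urlcolor=blue!55!black}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\metric}{\mathsf d}
\newcommand{\btw}{\mathsf b}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Farthest-cell rigidity: three prototypes determine a Riemannian metric up to scale}}
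\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the masses of the farthest-site cells of three prototypes determine Riemannian geometry. Prototypes and queries are drawn from two unknown laws with positive, locally Lipschitz densities on an unknown connected complete manifold of dimension at least two. Triples are formed from a common infinite pool of prototypes. Each query is used once and reveals only its farthest label. The joint law of these labels determines the manifold, its metric up to a constant factor, and the prototype law. No curvature bound, isotropy, or outside calibration is assumed. For laws carried by a bounded regular domain, the same conclusion holds for that domain when the ambient manifold has no conjugate points. The number three is optimal: with two prototypes, all compact symmetric spaces with their uniform laws produce the same data. In particular, for Euclidean and hyperbolic populations with such densities and finite second moment, farthest labels identify the dimension, the relative shell thickness, the standardized radial law, and the normalized curvature, under arbitrary anisotropy. The proof extracts from the cell masses the distribution of curvatures of the distance spheres through a point. The first term in the tail of this distribution fixes the conformal class, and the second forces the conformal factor to be constant. The result is an identification theorem; no convergence rate is claimed.
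\end{abstract}

\section{Introduction}

Fix three prototypes in a metric space. Draw a query at random, record which prototype is farthest from it, and discard the query. Repeating this reveals the masses of the three farthest-site cells. Deng \cite{deng2026} studied the average entropy of these masses for thin isotropic shells in high-dimensional Euclidean and hyperbolic space. For a given standardized radial law, the limiting entropy depends on the dimension $d$, the relative thickness $\tau$, the mean radius $\rho$, and the curvature $-\kappa^2$ only through
\[
  \sqrt d\,\tau\,\kappa\rho\coth(\kappa\rho).
\]
Curvature can be read from this number only when the other quantities are supplied from outside, and the reported inversion breaks down under anisotropy. That paper leaves open whether the labels themselves identify the sampling law or the calibration parameters.

We show that they do, provided that different triples are allowed to share prototypes. In fact they identify an arbitrary Riemannian metric. Let $(M,g)$ be a connected complete Riemannian manifold of dimension $d\ge2$, with distance $\metric$. Let a query law $\mu$ and a prototype law $\pi$ have positive, locally Lipschitz densities on $M$. Define
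\begin{equation}
  q(a;b,e)=\mu\{x:\metric(x,b)<\metric(x,a)\ \text{and}\ \metric(x,e)<\metric(x,a)\},
  \label{eq:q}
\end{equation}
and let $V_1,V_2,\ldots$ be independent with law $\pi$. Suppose that a second such model $(M',g',\mu',\pi')$ gives the same joint law to the numbers $q(V_i;V_j,V_k)$. \Cref{thm:main} states that there are a smooth diffeomorphism $\varphi:M\to M'$ and a constant $c>0$ with
\[
  \varphi^*g'=c^2g,\qquad \varphi_*\pi=\pi'.
\]

The difficulty is that the queries are anonymous. We never learn where a query lies, or how it would rank any other prototypes. Balls and their centers, which drive the usual uniqueness proofs for ordinal data, are therefore not observed. Each observed mass is an integral of an unknown density over an unknown region.

The proof localizes these integrals in two steps. First, two prototypes merge at a point $a$, and inversion of a hemispherical transform sorts the queries by the geodesic through $a$ on which they lie. Fix such a geodesic, with direction $\theta$. Second, the third prototype approaches $a$ along a parabola tangent to a unit vector $w\perp\theta$. This measures the curvature, in the direction $w$, of the sphere through $a$ centered at the query. In the absence of conjugate points, large curvatures come only from nearby queries. If $f$ is the query density, the curvature exceeded by a small mass $\eta$ of queries is
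\begin{equation}
  h_\eta(w)=\left(\frac{f(a)}{d\,\eta}\right)^{1/d}
  +\frac{\partial_\theta\log f(a)}{d+1}+o(1).
  \label{eq:intro-quantile}
\end{equation}
The first term is the same for all unit vectors $w$, and this determines the conformal class of $g$. Now replace $g$ by $\mathrm e^{2u}g$, where $u(a)=0$. Every curvature shifts by $-\partial_\theta u$, whereas the second term of \eqref{eq:intro-quantile} shifts by $-\frac d{d+1}\partial_\theta u$. The two shifts agree only if $\partial_\theta u=0$.

The paper establishes:
\begin{enumerate}
  \item identification of the manifold, the metric up to scale, and the prototype law, with no assumption on curvature, cut loci, or compactness (\cref{thm:main});
  \item the same identification for bounded regular domains in manifolds without conjugate points, including Euclidean and hyperbolic annuli (\cref{thm:main});
  \item failure of identification with two prototypes, even among flat manifolds (\cref{prop:two});
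  \item identification of all the shell calibration parameters and of normalized curvature, for laws with such densities and without isotropy (\cref{cor:shell}).
\end{enumerate}

These statements concern the joint law of the cell masses over overlapping triples. We do not claim that the law of a single triple, or its entropy, is enough.

\section{Related work}

\paragraph{Ordinal embedding and unfolding.}
Shepard \cite{shepard1966} argued that an order-preserving bijection of Euclidean space preserves spheres, and then excluded inversions. Our passage from a conformal map to a similarity follows the same outline. Uniqueness theorems for Euclidean ordinal embedding were proved in \cite{kleindessner2014,ariascastro2017}. Le Gouic \cite{legouic2015} showed that all comparisons between pairs of distances determine a complete geodesic space up to scale, and Tabaghi et al.\ \cite{tabaghi2020} used such comparisons to distinguish space forms. The closest results concern internal unfolding, where both individuals and objects have unknown positions. Uniqueness was proved by Arias-Castro, Berenfeld, and Kane \cite{abk2023} in Euclidean space, and the spherical problem is treated by Coda and Arias-Castro \cite{coda2026}. There the ambient space is known and each individual ranks all the objects. Here the space is unknown and each individual gives one answer about three objects. In exchange, we assume sampling densities.

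\paragraph{Aggregate choice data.}
Cell masses are the choice probabilities of an ideal-point model. Merlo and de Paula \cite{merlo2017} identify voter preferences from vote shares when the candidates have known positions in Euclidean space. Gautier and Kitamura \cite{gautier2013} identify a random-coefficient law by inverting the hemispherical transform \cite{rubin1999}, with observed covariates. We borrow that inversion and apply it in a tangent space. Neither positions nor covariates are observed in our setting.

\paragraph{Geometric inverse problems.}
A Riemannian manifold can be recovered from its distance difference functions \cite{lassas2015,ivanov2018}, or from noisy distances between sample points \cite{filn2019,fmr2025}. Our data retain only the signs of distance differences, averaged over the source point. Gromov's reconstruction theorem recovers a metric measure space from the law of its random distance matrix \cite{gromov1999}; we use Vershik's coupling proof of it in \cref{lem:match}. M\'emoli and Needham \cite{memoli2018} study reconstruction from distributions of numerical distances. To our knowledge, reconstruction of an unknown Riemannian metric from cell masses has not been proved before.

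\section{Farthest-cell masses}

Manifolds and metrics are smooth, and manifolds have no boundary. We write $B(x,r)$ for the open ball and $\metric_x=\metric(x,\cdot)$. Standard facts about geodesics and cut loci can be found in \cite{sakai1996}.

\begin{definition}[Model]
\label{def:model}
A model consists of a connected complete Riemannian manifold $(M,g)$ of dimension $d\ge2$, a connected open set $\Omega\subset M$, and probability measures $\mu=f\vol_g$ and $\pi=\varrho\vol_g$. The densities are positive and locally Lipschitz on $\Omega$, and zero outside $\Omega$. We require one of the following:
\begin{enumerate}[label=(\roman*)]
  \item $\Omega=M$ (a \emph{full} model);
  \item $M$ has no conjugate points, and $\Omega$ is bounded and equals the interior of its closure (a \emph{bounded} model).
\end{enumerate}
In both cases distances are measured in $M$.
\end{definition}

\begin{definition}[Cell array and label experiment]
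Let $V_1,V_2,\ldots$ be independent with law $\pi$. The cell array is
\[
  Q=\bigl(q(V_i;V_j,V_k)\bigr)_{i,j,k\ \mathrm{distinct}}.
\]
In the label experiment, each triple $\{i,j,k\}$ receives its own sequence of independent queries from $\mu$. For each query, only the index of the farthest of $V_i,V_j,V_k$ is recorded.
\end{definition}

Write $p(a,b)=q(a;b,b)$ for the two-prototype mass.

\begin{proposition}[Continuity and observability]
\label{prop:basic}
Distance spheres and bisectors of distinct points have volume zero, and $q$ is continuous on $\{a\ne b,\ a\ne e\}$. Almost surely,
\begin{equation}
  p(V_i,V_j)=\sup_{k\ne i,j}q(V_i;V_j,V_k).
  \label{eq:pair-from-triple}
\end{equation}
The law of the label experiment and the law of $Q$ determine each other. This remains true if the experiment records nearest labels instead.
\end{proposition}

\begin{proof}
The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Since $|\nabla\metric_a|=1$ almost everywhere, spheres are null. At almost every point $x$ of $\{\metric_a=\metric_b\}$ the two gradients agree, and then $a=\exp_x(-\metric_a\nabla\metric_a)=b$. Thus bisectors are null, and dominated convergence gives continuity. \Cref{eq:pair-from-triple} follows because $q(a;b,e)\le p(a,b)$ and the pool is dense in $\Omega$.

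Label frequencies converge to the entries of $Q$. Conversely, given $Q$, the labels are independent with these probabilities. Finally, the mass of the nearest-site cell of $a$ is $1-p(a,b)-p(a,e)+q(a;b,e)$, and its supremum over $e$ in the pool is $1-p(a,b)$. Hence the nearest and farthest arrays are functions of each other.
\end{proof}

\begin{proposition}[Two prototypes do not suffice]
\label{prop:two}
Let $M$ be a compact connected symmetric space and let $\mu=\pi$ be its normalized volume. Then $p(a,b)=1/2$ for all $a\ne b$. In particular, round spheres and flat tori of all dimensions have the same two-prototype label experiment.
\end{proposition}

\begin{proof}
The geodesic symmetry about a midpoint of $a$ and $b$ preserves $\mu$ and exchanges the two cells.
\end{proof}

\section{Lipschitz reconstruction}

This section matches two models by a map that is regular enough to differentiate. For $a\notin\{b,e\}$, the quantity
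\[
  \beta(a;b,e)=p(a,b)+p(a,e)-2q(a;b,e)
\]
is the mass of queries that rank $a$ strictly between $b$ and $e$. For a Borel set $W\subset\Omega$, Fubini's theorem gives
\begin{equation}
  \btw_W(b,e):=\int_W\beta(a;b,e)\,\pi(\dd a)
  =\int\Bigl|\pi\bigl(W\cap B(x,\metric(x,b))\bigr)
  -\pi\bigl(W\cap B(x,\metric(x,e))\bigr)\Bigr|\,\mu(\dd x).
  \label{eq:betweenness}
\end{equation}
Thus $\btw_W$ is a continuous pseudometric on $M$. Put $\btw=\btw_\Omega$.

\begin{lemma}[Betweenness metric]
\label{lem:betweenness}
Let $W$ be $\Omega$ or a compact subset of $\Omega$.
\begin{enumerate}[label=(\alph*)]
  \item For each compact subset $A$ of the interior of $W$, there is $c>0$ such that $\btw_W(b,e)\ge c\min\{\metric(b,e),1\}$ for $b\in A$ and $e\in M$.
  \item If $W$ is compact, then $\btw_W\le C\metric$ for some constant $C$.
  \item The metric $\btw$ induces the manifold topology on $\Omega$, and $\Omega$ is open in its $\btw$-completion $\widehat\Omega$. In a bounded model, $\widehat\Omega$ is the closure $\overline\Omega\subset M$ with its usual topology.
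\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $r>0$ so that the closed $10r$-neighborhood of $A$ lies in the interior of $W$ and the injectivity radius there exceeds $10r$. Let $\delta=\metric(b,e)$, and let $\delta_0<r/2$ be a small constant.

If $\delta\le\delta_0$, write $e=\exp_b(\delta v)$. Consider the queries $x=\exp_b(t\theta)$ with $r<t<2r$ and $\langle\theta,v\rangle\le-1/2$. Their mass is bounded below, and they satisfy
\[
  \metric(x,e)\ge t+\delta/2-C\delta^2\ge t+\delta/4.
\]
The annulus $\{t<\metric_x<t+\delta/4\}$ lies in $W$ and has $\pi$-mass at least $c\delta$. Now apply \eqref{eq:betweenness}. If $\delta>\delta_0$, use instead the queries $x\in B(b,\delta_0/4)$ and the annuli $\{\delta_0/4<\metric_x<3\delta_0/4\}$.

(b) It suffices to prove $\vol(W\cap\{r<\metric_x<r+\delta\})\le C\delta$ uniformly in $x$, $r$, and $\delta$. Take a smooth compactly supported $\chi\ge0$ equal to one on $W$. Near its support, the distributional Laplacian comparison
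\[
  \Delta\metric_x\le C(1+1/\metric_x)
\]
holds with $C$ independent of $x$. Indeed, at a point $y\neq x$, the function $\metric_x$ is touched from above by $\metric(x,y_1)+\metric_{y_1}$. Here $y_1$ lies on a minimizing geodesic from $y$ to $x$, at distance $\min\{\metric(x,y),\iota\}$ from $y$, and $\iota>0$ is a small constant. Only the geometry of a fixed compact set therefore enters.

Test this inequality against $\chi\,\zeta(\metric_x)$, where $\zeta(t)=\min\{\delta,(r+\delta-t)_+\}$. Integration by parts gives
\[
  \int\chi\,\one\{r<\metric_x<r+\delta\}\,\dd\!\vol
  \le\delta\int\bigl\{|\nabla\chi|+C\chi(1+1/\metric_x)\bigr\}\,\dd\!\vol .
\]
The last integral is bounded uniformly in $x$ because $d\ge2$.

(c) By (a), a small $\btw$-ball about a point of $\Omega$ lies in a prescribed compact neighborhood of that point. Together with continuity of $\btw$, this proves the first two claims.

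In a bounded model, take distinct $b,e\in\overline\Omega$ at distance $\delta$. For each $x\in\Omega\cap B(b,\delta/4)$, the connected set $\Omega$ meets the open annulus $\{\delta/4<\metric_x<3\delta/4\}$. Hence $\btw(b,e)>0$. Thus $\btw$ is a continuous metric on the compact set $\overline\Omega$, which proves the last claim.
\end{proof}

Primes will always refer to a second model. Derivatives in $t$ are written with dots.

\begin{lemma}[Matching two models]
\label{lem:match}
Suppose that two models have cell arrays with the same law. Then $d=d'$, and there is an isometry $\varphi:\widehat\Omega\to\widehat{\Omega'}$ with $\varphi_*\pi=\pi'$. The set $\Omega_0=\Omega\cap\varphi^{-1}(\Omega')$ is open and has $\pi$-mass one. On $\Omega_0$, the map $\varphi$ is a locally bi-Lipschitz homeomorphism onto an open subset of $\Omega'$, and
\begin{equation}
  q'(\varphi a;\varphi b,\varphi e)=q(a;b,e),
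  \qquad a,b,e\in\Omega_0,\quad a\notin\{b,e\}.
  \label{eq:q-preserved}
\end{equation}
\end{lemma}

\begin{proof}
Couple the two pools so that $Q=Q'$ almost surely. By \eqref{eq:pair-from-triple}, the values of $\beta$ and $\beta'$ on the pools agree. Averaging over the first argument and using the strong law gives $\btw(V_j,V_k)=\btw'(V_j',V_k')$.

Fix an outcome for which these identities hold and the empirical laws of the pools converge weakly to $\pi$ and $\pi'$. The map $V_i\mapsto V_i'$ extends to an isometry $\varphi$ of the completions, and it carries $\pi$ to $\pi'$. By \cref{lem:betweenness}(c), the sets $\Omega_0$ and $\varphi(\Omega_0)$ are open and homeomorphic. They have full mass, so invariance of domain gives $d=d'$. Continuity of $q$ and $q'$ gives \eqref{eq:q-preserved}.

If $W\subset\Omega_0$ is a compact neighborhood of a point, then $\btw_W(b,e)=\btw'_{\varphi(W)}(\varphi b,\varphi e)$ for $b,e\in\Omega_0$. Parts (a) and (b) of \cref{lem:betweenness} show that $\varphi$ is bi-Lipschitz near that point.
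\end{proof}

\section{Sphere-curvature law}

This section concerns a single model.

\subsection{Geodesic notation}

Let $SM$ be the unit tangent bundle and let $T:SM\to(0,\infty]$ be the cut time, which is continuous. Fix $a\in\Omega$ and $\theta\in S_aM$, and put
\[
  \gamma(t)=\exp_a(t\theta),\qquad
  I=\bigl(-T(-\theta),T(\theta)\bigr)\setminus\{0\}.
\]
In a parallel frame of $\theta^\perp$, let $J$ and $K$ be the matrix solutions of the Jacobi equation with $J(0)=\dot K(0)=0$ and $\dot J(0)=K(0)=\Id$. Define a measure on $I$ by
\[
  m(\dd t)=f(\gamma(t))\,|\det J(t)|\,\dd t .
\]
Restricted to $t>0$ and integrated against the surface measure $\sigma(\dd\theta)$, this is $\mu$ in polar coordinates. Hence $m$ is finite for almost every $\theta$, and we consider only such $\theta$.

The matrix $S_t=J(t)^{-1}K(t)$ is symmetric. We write $S_t(w)=\langle S_tw,w\rangle$, and use the same notation for other quadratic forms. For unit $w$, this is the signed normal curvature at $a$ of the sphere through $a$ centered at $\gamma(t)$. More precisely, for $w\perp\theta$ and $z\in\mathbb R$,
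\begin{equation}
  \sgn(t)\bigl\{\metric(\gamma(t),\exp_a(w+z\theta))-|t|\bigr\}
  =-z+\tfrac12S_t(w)+O\bigl((|w|+|z|)^3\bigr),
  \label{eq:taylor}
\end{equation}
locally uniformly in $t\in I$. Moreover,
\begin{equation}
  \dot S_t=-J^{-1}J^{-\top},\qquad
  S_t=t^{-1}\Id+O(t),\qquad
  |\det J(t)|=|t|^{d-1}\{1+O(t^2)\},
  \label{eq:jacobi}
\end{equation}
where the expansions are for $t\to0$. If $t_*\ne0$ and $\ker J(t_*)$ has dimension $k\ge1$, then near $t_*$,
\begin{equation}
  S_t=\frac{P}{t-t_*}+O(1),\qquad |\det J(t)|\asymp|t-t_*|^k,
  \label{eq:conjugate}
\end{equation}
where $P$ is positive semidefinite of rank $k$. These classical facts are derived in Appendix~\ref{app:jacobi}.

For $w\in\theta^\perp\setminus\{0\}$, define the curvature tail
\[
  G(w,s)=m\{t\in I:S_t(w)>s\}.
\]
By \eqref{eq:jacobi}, $S_t(w)$ is strictly decreasing on each component of $I$. Hence $G$ is jointly continuous. Choose $t_0\in(0,T(\theta))$ with $\gamma([0,t_0])\subset\Omega$, and put $\eta_0=m((0,t_0))$. On $[S_{t_0}(w),\infty)$, the function $G(w,\cdot)$ decreases strictly from a value at least $\eta_0$ to zero. For $0<\eta<\eta_0$, there is therefore a unique quantile $h_\eta(w)$ with
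\[
  G(w,h_\eta(w))=\eta.
\]
It is continuous and homogeneous of degree two in $w$.

\subsection{Layer reduction}

The cell masses will give access to the function
\begin{equation}
  E_\theta(e)=m\{t>0:\metric(\gamma(t),e)\ge t\}
  +m\{t<0:\metric(\gamma(t),e)<|t|\}.
  \label{eq:E}
\end{equation}
Near $a$, its level sets are approximately the graphs $z=h_\eta(w)/2$. A bi-Lipschitz map need not respect such second-order information. The next lemma expresses it through the masses of thin layers, which the map of \cref{lem:match} does preserve.

\begin{lemma}[Layer reduction]
\label{lem:layer}
If $w_\eps\to w\ne0$ in $\theta^\perp$ and $s_\eps\to s$ as $\eps\downarrow0$, then
\begin{equation}
  E_\theta\bigl(\exp_a(\eps w_\eps+\tfrac12\eps^2s_\eps\theta)\bigr)\longrightarrow G(w,s).
  \label{eq:parabolic}
\end{equation}
Let $0<\eta_1<\eta_2<\eta_0$ and $\Lambda=\{e:\eta_1<E_\theta(e)<\eta_2\}$. For every continuous compactly supported function $\psi$ on $T_aM$,
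\begin{equation}
  \frac1{\eps^{d+1}}\int_\Lambda\psi\bigl(\eps^{-1}\exp_a^{-1}e\bigr)\,\pi(\dd e)
  \longrightarrow
  \frac{\varrho(a)}2\int_{\theta^\perp}\psi(w)\{h_{\eta_1}(w)-h_{\eta_2}(w)\}\,\dd w .
  \label{eq:layer}
\end{equation}
The integral on the left is taken in a normal neighborhood of $a$.
\end{lemma}

\begin{proof}
A time $t$ is counted in \eqref{eq:E} when the left side of \eqref{eq:taylor} is positive, and is not counted when it is negative. At the point in \eqref{eq:parabolic}, that expression equals $\frac12\eps^2\{S_t(w)-s+o(1)\}$. At most two times satisfy $S_t(w)=s$, so dominated convergence gives \eqref{eq:parabolic}.

Choose a compact set $I_0\subset I$ with $m(I\setminus I_0)<\min\{\eta_1,m(I)-\eta_2\}$. Let $e=\exp_a(w+z\theta)$ be close to $a$, and let $C$ be a large constant. If $z>C(|w|^2+z^2)$, no time in $I_0$ is counted, so $E_\theta(e)<\eta_1$. If $z<-C(|w|^2+z^2)$, every time in $I_0$ is counted, so $E_\theta(e)>\eta_2$. Thus $|z|\le2C|w|^2$ on the part of $\Lambda$ near $a$.

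Now substitute $e=\exp_a(\eps w+\frac12\eps^2s\theta)$ in \eqref{eq:layer}. The integrand is supported in a fixed bounded set of pairs $(w,s)$, and on this set
\[
  \pi(\dd e)=\tfrac12\eps^{d+1}\{\varrho(a)+o(1)\}\,\dd w\,\dd s .
\]
By \eqref{eq:parabolic}, the indicator of $\Lambda$ converges almost everywhere to that of $\{h_{\eta_2}(w)<s<h_{\eta_1}(w)\}$. Dominated convergence completes the proof.
\end{proof}

\subsection{Completely focusing directions}

Large sphere curvatures can also come from queries near a conjugate point. When its multiplicity is $d-1$, these queries contribute at the same order as the queries near $a$. This happens on the round sphere. Define
\[
  Z=\{v\in SM:T(v)<\infty,\ J_v(T(v))=0\},\qquad Z_a=Z\cap S_aM,
\]
where the subscript $v$ indicates the initial velocity. The set $Z$ is closed in the open set $\{T<\infty\}$. Consequently, the boundary of $Z_a$ in $S_aM$ is nowhere dense. The next lemma shows that, on the interior of $Z_a$, the focus is an isometric copy of $a$ to the order we need.

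\begin{lemma}[Focusing]
\label{lem:focus}
\leavevmode
\begin{enumerate}[label=(\alph*)]
  \item The cut time and the cut point are constant on every connected open set of directions $\Theta\subset Z_a$.
  \item There is a countable family of smooth maps $\alpha$, from open subsets of $M$ to $M$, such that the following holds for almost every $a$. Each interior point of $Z_a$ has a neighborhood $\Theta$ and a map $\alpha$ in the family such that, for all $\theta\in\Theta$ and with $T=T(\theta)$,
  \begin{gather*}
    \gamma(T)=\alpha(a),\qquad \dot\gamma(T)=D\alpha_a\theta,\\
    S_{T+t}=t^{-1}\Id+O(t),\qquad |\det J(T+t)|=|t|^{d-1}\{1+O(t^2)\}
    \qquad(t\to0).
  \end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\in Z$, then $\dot J_v(T(v))$ is invertible, so some entry of $J_v$ has a simple zero at $T(v)$. By the implicit function theorem and continuity of $T$, there is a smooth positive function $\widetilde T$ near $v$ that agrees with $T$ on $Z$.

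(a) It follows that $T$ is smooth on $\Theta$. Since $J(T)=0$, the cut point $x(\theta)=\exp_a(T(\theta)\theta)$ has differential $Dx=\dot\gamma(T)\,DT$. Suppose that $T$ has positive derivative along an arc from $\theta_0$ to $\theta_1$. The image of this arc under $x$ has length $T(\theta_1)-T(\theta_0)$. Append it to the geodesic from $a$ to $x(\theta_0)$. The resulting path has length $T(\theta_1)=\metric(a,x(\theta_1))$, so it is a minimizing geodesic. It continues the geodesic with direction $\theta_0$ beyond its cut time, which is impossible. Hence $DT=0$ and $Dx=0$ on $\Theta$.

(b) Using local orthonormal frames, choose a countable base of $SM$ consisting of products $O\times\Theta$ with $\Theta$ connected. Keep those on which a function $\widetilde T$ as above exists. For each of them, fix $\theta_0\in\Theta$ and define
\[
  T_0(b)=\widetilde T(b,\theta_0),\qquad
  \alpha(b)=\exp_b(T_0(b)\theta_0),\qquad
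  A=\{b\in O:\{b\}\times\Theta\subset Z\}.
\]
Let $A^*$ consist of the points of $A$ that are Lebesgue density points of $A$. Discard the countably many null sets $A\setminus A^*$. It remains to prove the assertions for $a\in A^*$ and $\theta\in\Theta$. We shall use twice that smooth maps which agree on a set have equal differentials at its density points.

By (a), $T(b,\theta)=T_0(b)$ and $\exp_b(T_0(b)\theta)=\alpha(b)$ for $b\in A$ and $\theta\in\Theta$. Differentiate the second identity at $b\in A^*$, and let $L$ be the adjoint of $D\alpha_b$. The first variation formula gives
\begin{equation}
  L\,\dot\gamma_{b,\theta}(T_0(b))=\theta+\nabla T_0(b),\qquad\theta\in\Theta.
  \label{eq:first-variation}
\end{equation}
The vectors on the right span $T_bM$, so $L$ is invertible. The identity $|L^{-1}(\theta+\nabla T_0)|^2=1$ holds on $\Theta$, and hence on the whole unit sphere by analyticity. Comparing $\theta$ with $-\theta$ gives $\nabla T_0(b)=0$. Thus $L$ is an isometry, and \eqref{eq:first-variation} becomes $\dot\gamma_{b,\theta}(T_0(b))=D\alpha_b\theta$.

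If $\Phi$ denotes the geodesic flow, we have shown that
\[
  \alpha^*g=g\ \text{ on }A^*,\qquad
  \Phi_{T_0(b)}(b,\theta)=(\alpha(b),D\alpha_b\theta)\ \text{ on }A^*\times\Theta .
\]
Every $a\in A^*$ is a density point of $A^*$, so we may differentiate again. The first identity shows that $\alpha^*g$ and $g$ have the same Levi-Civita connection at $a$. That is, $\nabla D\alpha=0$ at $a$. Differentiate the second identity horizontally and vertically in directions orthogonal to $\theta$, using $\nabla T_0(a)=0$. This gives
\[
  K(T)=R,\qquad \dot K(T)=0,\qquad J(T)=0,\qquad \dot J(T)=R,
\]
where $R$ is the orthogonal matrix representing $D\alpha_a$ on $\theta^\perp$. The Jacobi equation now yields $J(T+t)=tR+O(t^3)$ and $K(T+t)=R+O(t^2)$. Both expansions follow.
\end{proof}

\subsection{Quantile trichotomy}

\begin{proposition}[Upper quantiles]
\label{prop:quantile}
There is a countable family $\mathcal F$ of positive, locally Lipschitz functions on open subsets of $\Omega$ such that the following holds for almost every $a\in\Omega$. Each direction outside a closed nowhere dense subset of $S_aM$ has a neighborhood $\Theta$ and a function $F\in\mathcal F$, differentiable at $a$, with the properties below. Put
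\[
  \ell(\eta)=\left(\frac{F(a)}{d\,\eta}\right)^{1/d}.
\]
For almost every $\theta\in\Theta$, there is a nonzero subspace $N\subset\theta^\perp$ such that, as $\eta\downarrow0$:
\begin{enumerate}[label=(\alph*)]
  \item for each unit vector $w\in N$,
  \[
    h_\eta(w)=\ell(\eta)+\frac{\partial_\theta\log F(a)}{d+1}+o(1);
  \]
  \item for each $w\in\theta^\perp\setminus N$, we have $h_\eta(w)/\ell(\eta)\to\infty$;
  \item if $N\ne\theta^\perp$ and $w_0\in N\setminus\{0\}$, then $h_\eta$ has a second-order Taylor expansion at $w_0$ for all small $\eta$, and its quadratic term $\Sigma_\eta$ satisfies $\Sigma_\eta/\ell(\eta)\to g|_{\theta^\perp}$.
\end{enumerate}
On every open set $\Theta$ with $(-\Theta)\cap Z_a=\emptyset$, these properties hold with $F=f$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ consist of $f$ and, if $Z\ne\emptyset$, the functions $f+f\circ\alpha$ for the maps of \cref{lem:focus}. Conjugate points occur only in full models, so these functions are positive and locally Lipschitz. At almost every $a$, all those defined near $a$ are differentiable. The exceptional directions are the boundary points of $-Z_a$. Every other direction has a neighborhood that is either disjoint from $-Z_a$ or contained in it.

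To prove (a), it suffices to show that, as $s\to\infty$,
\begin{equation}
  G(w,s)=\int_0^{1/s}F(\gamma(t))\,t^{d-1}\,\dd t+O(s^{-d-2}).
  \label{eq:tail}
\end{equation}
Indeed, the right side equals
\[
  \frac{F(a)}{d\,s^d}\left\{1+\frac d{d+1}\,\frac{\partial_\theta\log F(a)}s+o(s^{-1})\right\},
\]
and solving $G(w,s)=\eta$ gives (a). For unit $w$ and large $s$, \eqref{eq:jacobi} shows that
\[
  \{t>0:S_t(w)>s\}=\bigl(0,\ s^{-1}+O(s^{-3})\bigr).
\]
The positive times therefore always contribute the right side of \eqref{eq:tail} with $F=f$.

It remains to study the negative times. Put $t_*=-T(-\theta)$. Let $k=\dim\ker J(t_*)$ if $t_*$ is finite, and $k=0$ otherwise. Note that $k=d-1$ exactly when $-\theta\in Z_a$.

\begin{enumerate}
\item \textbf{Case $k=0$.}

We claim that $S_t$ is bounded above on $(t_*,0)$, except for a null set of pairs $(a,\theta)$. If $t_*$ is finite, then $S_t\le S_{t_*}$ by monotonicity.

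If $t_*=-\infty$, then $\gamma$ is minimizing on $(-\infty,0]$. Consider the Borel set of unit vectors whose geodesic is minimizing on $(-\infty,0]$ but on no interval $(-\infty,\delta]$ with $\delta>0$. Its translates under the geodesic flow are pairwise disjoint and have equal Liouville measure. That measure is $\sigma$-finite, so the set is null. We may thus assume that $\gamma$ is minimizing on $(-\infty,2\delta]$ for some $\delta>0$. For $t<0$, the function $\metric_{\gamma(t)}+\metric_{\gamma(\delta)}$ then has a minimum at $a$. By \eqref{eq:taylor}, $S_t\le S_\delta$, as claimed.

Negative times consequently contribute nothing to $G(w,s)$ for large $s$. The conclusions hold with $F=f$ and $N=\theta^\perp$.

\item \textbf{Case $1\le k\le d-2$.}

Take $F=f$ and $N=\ker P$, with $P$ as in \eqref{eq:conjugate}. This subspace is nonzero and proper. By \eqref{eq:conjugate} and monotonicity,
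\begin{equation}
  S_t(w)\le\frac{P(w)}{t-t_*}+C|w|^2,\qquad t_*<t<0.
  \label{eq:negative-bound}
\end{equation}
For $w\in N$, negative times again contribute nothing for large $s$, which proves (a).

The model is full, so $m((t_*,t_*+\delta))\asymp\delta^{k+1}$. For $w\notin N$, \eqref{eq:conjugate} therefore gives $G(w,s)\ge cs^{-k-1}$ for large $s$. Thus $h_\eta(w)\ge(c/\eta)^{1/(k+1)}$ for small $\eta$. Since $k+1<d$, this proves (b).

For (c), define $t(\eta)>0$ by $m((0,t(\eta)))=\eta$. This is a $C^1$ function on $(0,\eta_0)$, and $t(\eta)\ell(\eta)\to1$. Fix $\eta$ so small that $S_{t(\eta)}\ge(C+1)\Id$. Then
\[
  h_\eta(w)\ge S_{t(\eta)}(w)\ge(C+1)|w|^2.
\]
By \eqref{eq:negative-bound}, a negative time with $S_t(w)>h_\eta(w)$ satisfies $t-t_*<P(w)/|w|^2$. For $w=w_0+y$ with $y\to0$, we have $P(w)=O(|y|^2)$. Such times therefore have total mass $\delta_y=O(|y|^{2k+2})=O(|y|^4)$. The positive times supply the remaining mass $\eta-\delta_y$, so
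\[
  h_\eta(w_0+y)=S_{t(\eta-\delta_y)}(w_0+y)=S_{t(\eta)}(w_0+y)+O(|y|^4).
\]
Hence $\Sigma_\eta=S_{t(\eta)}$, and (c) follows from \eqref{eq:jacobi}.

\item \textbf{Case $k=d-1$.}

We may assume that $-\Theta$ is a neighborhood supplied by \cref{lem:focus}(b), with map $\alpha$. Reversing the geodesic replaces $S_t$ by $-S_{-t}$ and $J(t)$ by $-J(-t)$. Thus, as $t\downarrow0$,
\[
  S_{t_*+t}=t^{-1}\Id+O(t),\qquad |\det J(t_*+t)|=t^{d-1}\{1+O(t^2)\}.
\]
The curves $\gamma(t_*+t)$ and $\alpha(\gamma(t))$ have the same position and velocity at $t=0$. Since $f$ is locally Lipschitz,
\[
  f(\gamma(t_*+t))=f(\alpha(\gamma(t)))+O(t^2).
\]
The negative times therefore contribute the right side of \eqref{eq:tail} with $f\circ\alpha$ in place of $F$. The conclusions hold with $F=f+f\circ\alpha$ and $N=\theta^\perp$.\qedhere
\end{enumerate}
\end{proof}

\section{Three-prototype rigidity}

In the next two lemmas, two models have cell arrays with the same law, and $\varphi$ and $\Omega_0$ are as in \cref{lem:match}. We use two published results.
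\begin{enumerate}
  \item \emph{Hemispherical transform} \cite{rubin1999}. An integrable function on $S^{d-1}$ whose integral over every hemisphere is zero is almost everywhere even.
  \item \emph{Conformal regularity} \cite[Theorem 4.4]{liimatainen2014}. Let $\varphi$ be a locally bi-Lipschitz homeomorphism between smooth Riemannian manifolds of dimension $d\ge2$. If $\varphi^*g'$ is almost everywhere a scalar multiple of $g$, then $\varphi$ is a smooth conformal diffeomorphism. For $d=2$, this follows from isothermal coordinates and Weyl's lemma.
\end{enumerate}

\subsection{Transfer of quantiles}

Let $a\in\Omega_0$ be a point at which $\varphi$ is differentiable, and put $a'=\varphi(a)$. By Rademacher's theorem, almost every point qualifies. The differential is invertible because $\varphi$ is locally bi-Lipschitz. Use it to identify $T_{a'}M'$ with $T_aM$, so that $g$ and $g'$ become two inner products on one space and
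\begin{equation}
  \exp_{a'}^{-1}\varphi(e)=\exp_a^{-1}e+o(\metric(a,e)).
  \label{eq:differentiable}
\end{equation}
For a $g$-unit vector $\theta$, define a $g'$-unit vector $\theta'$ and positive numbers $r=r(\theta)$, $\omega$, and $j=j(\theta)$ by
\[
  g(\theta,\cdot)=r\,g'(\theta',\cdot),\qquad
  \omega=(\det g/\det g')^{1/2},\qquad
  j=\omega r^{-d}.
\]
The $g'$-orthogonal complement of $\theta'$ is $\theta^\perp$. The map $\theta\mapsto\theta'$ is an odd diffeomorphism of the unit spheres, and $j$ is even. Comparing volumes of thin cones in the cotangent space gives $\sigma'(\dd\theta')=j\,\sigma(\dd\theta)$. Below, primed geodesic quantities are based at $(a',\theta')$.

\begin{lemma}[Quantile transfer]
\label{lem:transfer}
For almost every $\theta$,
\begin{equation}
  E_\theta(e)=j\,E'_{\theta'}(\varphi e)\qquad\text{for $\pi$-almost every }e.
  \label{eq:E-transfer}
\end{equation}
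For such $\theta$, all sufficiently small $0<\eta_1<\eta_2$, and all $w\in\theta^\perp\setminus\{0\}$,
\begin{equation}
  h_{\eta_1}(w)-h_{\eta_2}(w)=r\bigl\{h'_{\eta_1/j}(w)-h'_{\eta_2/j}(w)\bigr\}.
  \label{eq:h-transfer}
\end{equation}
\end{lemma}

\begin{proof}
Put $H_\theta(e)=m\{t>0:\metric(\gamma(t),e)<t\}$. Let $b_\eps$ be a curve with $b_0=a$ and initial velocity $v\ne0$. For $0<t<T(\theta)$,
\[
  \metric(\gamma(t),b_\eps)=t-\eps\,g(\theta,v)+o(\eps).
\]
Polar coordinates and dominated convergence give
\[
  \lim_{\eps\downarrow0}q(a;b_\eps,e)=\int\one\{g(\theta,v)>0\}\,H_\theta(e)\,\sigma(\dd\theta).
\]
The same formula applies to the curve $\varphi(b_\eps)$ in the second model. Fix $e\in\Omega_0\setminus\{a\}$. By \eqref{eq:q-preserved}, the function $\theta\mapsto H_\theta(e)-jH'_{\theta'}(\varphi e)$ has zero integral over every hemisphere, so it is even. By Fubini's theorem, for almost every $\theta$,
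\[
  H_\theta(e)-H_{-\theta}(e)=j\bigl\{H'_{\theta'}(\varphi e)-H'_{-\theta'}(\varphi e)\bigr\}
  \qquad\text{for $\pi$-almost every }e.
\]
Since $E_\theta=m\{t>0\}-H_\theta+H_{-\theta}$, the two sides of \eqref{eq:E-transfer} differ by a constant. Both are nonnegative. Both have essential infimum zero, because \eqref{eq:layer} shows that every layer $\Lambda$ has positive mass. The constant is therefore zero.

It follows that, up to null sets, $\varphi$ carries the layer with levels $\eta_1,\eta_2$ to the primed layer with levels $\eta_1/j,\eta_2/j$. By \eqref{eq:layer}, the part of the layer within distance $C\eps$ of $a$ has mass $O(\eps^{d+1})$. Now use $\varphi_*\pi=\pi'$, the estimate \eqref{eq:differentiable}, and uniform continuity of $\psi$. They show that the left sides of \eqref{eq:layer} in the two models differ by $o(1)$. Thus, as measures on $\theta^\perp$,
\begin{equation}
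  \varrho(a)\{h_{\eta_1}-h_{\eta_2}\}\,\dd w
  =\varrho'(a')\{h'_{\eta_1/j}-h'_{\eta_2/j}\}\,\dd w',
  \label{eq:measure-identity}
\end{equation}
where $\dd w$ and $\dd w'$ are the volume elements of $g$ and $g'$ on that hyperplane.

The same comparison without the layer, normalized by $\eps^d$, gives $\varrho'(a')=\omega\varrho(a)$. The normal coordinates $z=g(\theta,\cdot)$ and $z'=g'(\theta',\cdot)$ satisfy $z=rz'$ and $\dd w\,\dd z=\omega\,\dd w'\,\dd z'$. Hence $\dd w'=r\omega^{-1}\dd w$. Substitution in \eqref{eq:measure-identity}, together with continuity in $w$, proves \eqref{eq:h-transfer}.
\end{proof}

\subsection{Conformal class and scale}

\begin{lemma}[Local rigidity]
\label{lem:local}
On $\Omega_0$, the map $\varphi$ is a smooth diffeomorphism onto its image, and $\varphi^*g'=\mathrm e^{2u}g$ for a locally constant function $u$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the conformal class.}
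The map $\varphi$ preserves null sets. Hence, for almost every $a$, it is differentiable at $a$ and \cref{prop:quantile} applies at both $a$ and $a'$. Two closed nowhere dense sets cannot cover the sphere. There is therefore a nonempty open set $\Theta$ of directions such that the proposition applies on $\Theta$ with a function $F$, and on the corresponding primed directions with a function $F'$.

Take $\theta\in\Theta$ outside the relevant null sets. A nonzero vector $w$ belongs to $N$ exactly when $\eta^{1/d}h_\eta(w)$ stays bounded as $\eta\downarrow0$. By \eqref{eq:h-transfer}, $N=N'$.

If $N=\theta^\perp$, multiply \eqref{eq:h-transfer} by $(d\,\eta_1)^{1/d}$ and let $\eta_1\downarrow0$, using part (a) of the proposition and homogeneity. If $N\ne\theta^\perp$, first take the quadratic Taylor terms of \eqref{eq:h-transfer} at a nonzero point of $N$, and then pass to the same limit using part (c). Since $rj^{1/d}=\omega^{1/d}$, both cases give
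\begin{equation}
  F(a)^{1/d}\,g(w,w)=\{\omega F'(a')\}^{1/d}\,g'(w,w),\qquad w\in\theta^\perp .
  \label{eq:conformal}
\end{equation}
The coefficients do not depend on $\theta$. By continuity, the identity holds for every $\theta\in\Theta$. The union of these hyperplanes has nonempty interior, so $g'$ is a multiple of $g$ on $T_aM$.

By conformal regularity, $\varphi$ is a smooth conformal diffeomorphism on $\Omega_0$. Identify $\Omega_0$ with its image and write $g'=\mathrm e^{2u}g$, with $u$ smooth. Then $\omega=\mathrm e^{-d\cdot u(a)}$, and \eqref{eq:conformal} becomes
\begin{equation}
  \log F'(a)-\log F(a)+d\cdot u(a)=0.
  \label{eq:density}
\end{equation}

\medskip
\textbf{Step 2: the conformal factor.}
For each of the countably many pairs $(F,F')$, the function $\log F'-\log F+d\cdot u$ is locally Lipschitz where it is defined. Its gradient vanishes almost everywhere on its zero set. Thus, for almost every $a$, the pair chosen in Step~1 also satisfies
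\begin{equation}
  \partial_v\log F'(a)=\partial_v\log F(a)-d\,\partial_vu(a),\qquad v\in T_aM.
  \label{eq:density-gradient}
\end{equation}
Fix such a point. Multiplying $g'$ by a constant leaves the cell masses unchanged, and \cref{prop:quantile} remains valid with a constant multiple of $F'$. We may therefore assume that $u(a)=0$. Then $\theta'=\theta$ and $r=j=1$.

The Levi-Civita connections of $g'$ and $g$ differ by the symmetric tensor whose value at $(y,y)$ is $2\langle\nabla u,y\rangle y-|y|^2\nabla u$. The point with $g$-normal coordinate $y$ consequently has $g'$-normal coordinate
\[
  y+\langle\nabla u,y\rangle y-\tfrac12|y|^2\nabla u+O(|y|^3).
\]
For $y=\eps w+\frac12\eps^2s\theta$, the component in $\theta^\perp$ is $\eps w+O(\eps^2)$. The component along $\theta$ is $\frac12\eps^2\{s-|w|^2\partial_\theta u(a)\}+O(\eps^3)$.

Take $\eps=1/n$. For almost every $(w,s)$, the identity \eqref{eq:E-transfer} holds at $\exp_ay$ for all large $n$. Applying \eqref{eq:parabolic} in both models gives
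\[
  G(w,s)=G'\bigl(w,\ s-|w|^2\partial_\theta u(a)\bigr).
\]
By continuity, this holds for all $w\ne0$ and all $s$. For a unit vector $w\in N$ and small $\eta$, we obtain
\[
  h'_\eta(w)-h_\eta(w)=-\partial_\theta u(a).
\]
On the other hand, \cref{prop:quantile}(a), \eqref{eq:density}, and \eqref{eq:density-gradient} give
\[
  h'_\eta(w)-h_\eta(w)\longrightarrow-\frac d{d+1}\,\partial_\theta u(a).
\]
Hence $\partial_\theta u(a)=0$ for almost every $\theta\in\Theta$, and so $\nabla u(a)=0$. This holds for almost every $a$. Since $u$ is smooth, it is locally constant.
\end{proof}

\subsection{Identification theorem}

\begin{theorem}[Three-prototype rigidity]
\label{thm:main}
Consider two models in the sense of \cref{def:model}, each either full or bounded. Suppose that their cell arrays, or equivalently their label experiments, have the same law. Then $d=d'$, and there are a smooth diffeomorphism $\varphi:\Omega\to\Omega'$ and a constant $c>0$ such that
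\[
  \varphi^*g'=c^2g,\qquad \varphi_*\pi=\pi'.
\]
Moreover, $\varphi_*\mu=\mu'$ if $\mu=\pi$ and $\mu'=\pi'$, and also if $M$ is not homeomorphic to a sphere.
\end{theorem}

\begin{proof}
Take the isometry $\varphi$ of \cref{lem:match}. We first show that $\varphi(\Omega)\subset\Omega'$.

Suppose that the second model is bounded. By \cref{lem:betweenness}(c), $\varphi|_\Omega$ is a continuous injection into $\overline{\Omega'}\subset M'$. Its image is open by invariance of domain. It therefore lies in the interior of $\overline{\Omega'}$, which is $\Omega'$.

Suppose instead that the second model is full, and that $\Omega_0\ne\Omega$. Choose a smooth path in $\Omega$ from a point of $\Omega_0$ to a point outside it, and stop at the first point $b\notin\Omega_0$. Before $b$, the path stays in one component of $\Omega_0$. Its image has finite length by \cref{lem:local}, and hence converges in the complete manifold $M'=\Omega'$. By continuity of $\varphi$ on the completion, the limit is $\varphi(b)$. Thus $b\in\Omega_0$, a contradiction.

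Exchanging the two models gives $\varphi(\Omega)=\Omega'$. Since $\Omega_0=\Omega$ is connected, \cref{lem:local} proves the main assertion. The claim for $\mu=\pi$ and $\mu'=\pi'$ is immediate.

Finally, suppose that $M$ is not homeomorphic to a sphere. We claim that $Z_a$ is never dense in $S_aM$. If it were, it would equal the open set $\{T<\infty\}\cap S_aM$, in which it is closed. By \cref{lem:focus}(a) and continuity of $T$, each finite level set of $T$ would be both open and closed in $S_aM$. Then $Z_a=S_aM$, and the cut locus of $a$ would be a single point. This would make $M$ the one-point compactification of an open ball, which is excluded.

If both models are bounded, $Z$ and $Z'$ are empty. Otherwise one of $\Omega,\Omega'$ is complete, so both are. In that case $\varphi$ is a similarity from $M$ onto $M'$, and it matches $Z$ with $Z'$. In either case, Step~1 of \cref{lem:local} can be carried out on an open set of directions where $F=f$ and $F'=f'$. \Cref{eq:density} then gives $f'\circ\varphi=c^{-d}f$ almost everywhere, which says that $\varphi_*\mu=\mu'$.
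\end{proof}

The constant $c$ cannot be identified, since rescaling the metric changes no label. Also, the law of the label experiment is determined by its finite-dimensional marginals. Two models that are not related as in \cref{thm:main} therefore assign different probabilities to some pattern of finitely many labels on finitely many prototypes. Independent repetitions of that finite experiment distinguish the two models with exponentially small error.

\subsection{Curvature without calibration}

Let $M$ be Euclidean space, with $\kappa=0$, or hyperbolic space of curvature $-\kappa^2$. Suppose that queries and prototypes have a common law $\pi$ with finite second moment. Let $o$ be its Fr\'echet mean, which is unique, and let $R=\metric(o,X)$ for $X\sim\pi$. If the law is isotropic about a point, that point is $o$. The quantities below then agree with those of \cite{deng2026}.

\begin{corollary}[Shell parameters]
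\label{cor:shell}
Among such Euclidean and hyperbolic models satisfying \cref{def:model}, the law of the label experiment determines $(M,\pi)$ up to similarity. In particular, it determines
\[
  d,\qquad
  \tau=\frac{\operatorname{sd}(R)}{\E R},\qquad
  \mathcal L\!\left(\frac{R-\E R}{\operatorname{sd}(R)}\right),\qquad
  \kappa^2(\E R)^2 .
\]
Isotropy, radial--angular independence, and shell thinness are not required.
\end{corollary}

\begin{proof}
After rescaling one metric, \cref{thm:main} gives an isometry between connected open subsets of two complete simply connected spaces of constant curvature. Such an isometry extends to the whole space. It carries $\pi$ to $\pi'$ and hence matches the Fr\'echet means. Each displayed quantity is unchanged by rescaling.
\end{proof}

\section{Discussion and limitations}

Within the class of \cref{def:model}, one label from each of many anonymous queries determines the Riemannian metric on $\Omega$ as completely as full distance rankings could. By \cref{prop:two}, three is the smallest number of prototypes per query for which this is true. By \cref{prop:basic}, the same conclusion holds for ordinary Voronoi cells, and thus for choice shares on three-item menus in a Riemannian ideal-point model.

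The following questions are not settled here.
\begin{enumerate}
  \item \textbf{Rates.} The proof uses limits of nearly coincident prototypes and extreme quantiles. It gives no stability estimate or practical estimator, and we report no experiments.
  \item \textbf{Disjoint triples.} Independent triples reveal only the law of one vector of three masses. The theorem uses the dependence between triples that share prototypes.
  \item \textbf{A separate query law on a sphere.} If $M$ is homeomorphic to a sphere and $\mu$ is unrelated to $\pi$, we identify the metric and $\pi$, but do not claim to identify $\mu$. In completely focusing directions, the quantiles reveal only $f+f\circ\alpha$.
  \item \textbf{Other supports.} Disconnected supports, singular laws, and proper subdomains of manifolds with conjugate points are not covered. In a bounded model, the theorem makes no assertion about the metric outside $\Omega$.
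  \item \textbf{Noise.} All labels are assumed to be correct.
\end{enumerate}

\appendix
\section{Jacobi field computations}
\label{app:jacobi}

For $t\in I$, the function $\metric_{\gamma(t)}$ is smooth near $a$, locally uniformly in $t$. Its gradient at $a$ is $-\sgn(t)\theta$, and its Hessian annihilates $\theta$. For $w\perp\theta$, the Jacobi field with $Y(0)=w$ and $Y(t)=0$ is $Y=Kw-JS_tw$. The second variation formula gives
\[
  \operatorname{Hess}\metric_{\gamma(t)}(w,w)=-\sgn(t)\langle\dot Y(0),w\rangle=\sgn(t)\,S_t(w).
\]
This proves \eqref{eq:taylor}.

Constancy of Wronskians gives $J^\top\dot J=\dot J^\top J$ and $J^\top\dot K-\dot J^\top K=-\Id$. Applied to two fields $Y$ as above, it also shows that $S_t$ is symmetric. Wherever $J$ is invertible,
\[
  \dot S_t=J^{-1}(\dot K-\dot JJ^{-1}K)
  =J^{-1}J^{-\top}(J^\top\dot K-\dot J^\top K)=-J^{-1}J^{-\top}.
\]
The expansions in \eqref{eq:jacobi} follow from $J(t)=t\,\Id+O(t^3)$ and $K(t)=\Id+O(t^2)$.

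For \eqref{eq:conjugate}, let $\Pi$ be the orthogonal projection onto $\ker J(t_*)$. The matrix
\[
  \widetilde J(t)=J(t)\left(\frac{\Pi}{t-t_*}+\Id-\Pi\right)
\]
extends smoothly to $t_*$. It is invertible there, because $\dot J(t_*)$ maps $\ker J(t_*)$ injectively into the orthogonal complement of the range of $J(t_*)$. Hence $\det J(t)=(t-t_*)^k\det\widetilde J(t)$, and $(t-t_*)S_t$ is smooth. Its value at $t_*$ is
\[
  P=-\lim_{t\to t_*}(t-t_*)^2\dot S_t
  =\Pi\,\widetilde J(t_*)^{-1}\widetilde J(t_*)^{-\top}\Pi,
\]
which is positive semidefinite of rank $k$.

\begin{thebibliography}{99}

\bibitem{deng2026}
C. Deng.
\newblock Farthest-cell triplet entropy: high-dimensional shell limits and hyperbolic curvature amplification.
\newblock arXiv:2609.02362, 2026.

\bibitem{shepard1966}
R. N. Shepard.
\newblock Metric structures in ordinal data.
\newblock \emph{Journal of Mathematical Psychology}, 3(2):287--315, 1966.

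\bibitem{kleindessner2014}
M. Kleindessner and U. von Luxburg.
\newblock Uniqueness of ordinal embedding.
\newblock In \emph{Proceedings of the 27th Conference on Learning Theory}, pages 40--67, 2014.

\bibitem{ariascastro2017}
E. Arias-Castro.
\newblock Some theory for ordinal embedding.
\newblock \emph{Bernoulli}, 23(3):1663--1693, 2017.

\bibitem{legouic2015}
T. Le Gouic.
\newblock Recovering metric from full ordinal information.
\newblock arXiv:1506.03762, 2015.

\bibitem{tabaghi2020}
P. Tabaghi, J. Peng, O. Milenkovic, and I. Dokmani\'c.
\newblock Geometry of similarity comparisons.
\newblock arXiv:2006.09858, 2020.

\bibitem{abk2023}
E. Arias-Castro, C. Berenfeld, and D. Kane.
\newblock Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding.
\newblock arXiv:2310.00211, 2023.

\bibitem{coda2026}
E. Coda and E. Arias-Castro.
\newblock Theoretical foundations of ordinal spherical multidimensional scaling.
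\newblock arXiv:2609.07852, 2026.

\bibitem{merlo2017}
A. Merlo and \'A. de Paula.
\newblock Identification and estimation of preference distributions when voters are ideological.
\newblock \emph{Review of Economic Studies}, 84(3):1238--1263, 2017.

\bibitem{gautier2013}
E. Gautier and Y. Kitamura.
\newblock Nonparametric estimation in random coefficients binary choice models.
\newblock \emph{Econometrica}, 81(2):581--607, 2013.

\bibitem{rubin1999}
B. Rubin.
\newblock Inversion and characterization of the hemispherical transform.
\newblock \emph{Journal d'Analyse Math\'ematique}, 77:105--128, 1999.

\bibitem{lassas2015}
M. Lassas and T. Saksala.
\newblock Determination of a Riemannian manifold from the distance difference functions.
\newblock arXiv:1510.06157, 2015.

\bibitem{ivanov2018}
S. Ivanov.
\newblock Distance difference representations of Riemannian manifolds.
\newblock arXiv:1806.05257, 2018.

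\bibitem{filn2019}
C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan.
\newblock Reconstruction of a Riemannian manifold from noisy intrinsic distances.
\newblock arXiv:1905.07182, 2019.

\bibitem{fmr2025}
C. Fefferman, J. Marty, and K. Ren.
\newblock Recovering geodesic distances from noisy observations.
\newblock arXiv:2511.13025, 2025.

\bibitem{gromov1999}
M. Gromov.
\newblock \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}.
\newblock Birkh\"auser, Boston, 1999.

\bibitem{memoli2018}
F. M\'emoli and T. Needham.
\newblock Distance distributions and inverse problems for metric measure spaces.
\newblock arXiv:1810.09646, 2018.

\bibitem{sakai1996}
T. Sakai.
\newblock \emph{Riemannian Geometry}.
\newblock Translations of Mathematical Monographs, volume 149. American Mathematical Society, 1996.

\bibitem{liimatainen2014}
T. Liimatainen and M. Salo.
\newblock $n$-harmonic coordinates and the regularity of conformal mappings.
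\newblock \emph{Mathematical Research Letters}, 21(2):341--361, 2014.
\newblock arXiv:1209.1285.

\end{thebibliography}
\end{document}
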